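# Uniform Hoeffding Bounds for Markov Chains beyond Generalized Concentrability: The Exact Threshold for Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gupta, Sun and Shroff proved Hoeffding's inequality for a fixed function of a Markov chain whose distances to equilibrium, in an integral probability metric (IPM), are summable. Learning requires a bound for all functions in the generator at once. We determine how far summability can be relaxed for this purpose when the generator is the Lipschitz class on $[0,1]^d$. If the distances decay like $t^{-a}$, the rate of independent sampling is guaranteed if and only if $a>a_d$, where $a_1=2/3$ and $a_d=(d+1)/d^2$ for $d\ge2$. Below the threshold, the sample size needed for accuracy $\epsilon$ has order $\epsilon^{-1/a-d/(d+1)}$. The upper and lower bounds agree up to constants in every dimension and at the threshold itself. The lower bounds apply to every estimator and every learning algorithm.

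## 1. Introduction

This paper concerns concentration for Markov chains that are only known to converge in a weak metric. Let $P$ be a kernel with invariant law $\pi$, and let $\mathbf F$ be a class of functions. Chen, Gupta, Sun and Shroff (2023), extending Sandrić and Šebek (2023), showed that the *generalized concentrability condition*

$$\Gamma_{\mathbf F}=\sup_x\sum_{t\ge1}\mathrm{IPM}_{\mathbf F}\big(P^t(x,\cdot),\pi\big)<\infty \tag{1}$$

implies Hoeffding's inequality for each bounded $f\in\mathbf F$. Their main example outside classical ergodic theory is the bounded Lipschitz class, and their first application is empirical risk minimization (ERM).

In ERM the function is chosen after seeing the data. The relevant quantity is therefore the largest deviation over $\mathbf F$. For Lipschitz functions, this is the Wasserstein distance between the empirical measure and $\pi$. Existing estimates of this distance use mixing, smoothing or exponential contraction (Table 1), and (1) implies none of these. We are led to ask: *how slowly may a chain converge in an IPM before its empirical measure, in the same IPM, becomes worse than that of an independent sample?*

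We answer this question for the Lipschitz class on the cube. The obstruction is geometric. A cell of volume $\epsilon^{d/(d+1)}$ can be collapsed to a point at transport cost $\epsilon$. A chain that needs $t_\epsilon$ steps to come within $\epsilon$ of $\pi$ may therefore keep one cell collapsed for $t_\epsilon$ steps before moving to another. To learn $\pi$, an observer must wait until many of the cells have had their turn, which takes $t_\epsilon\,\epsilon^{-d/(d+1)}$ steps. Our upper bounds show that chains built in this way are the worst ones.

Section 2 collects background. Section 3 states the results, which are proved in the Appendix. Section 4 discusses earlier work, and Section 5 treats ERM.

| Assumption | Reference |
|---|---|
| $\rho$-mixing or $L^2$ decay | Fournier and Guillin (2015) |
| Polynomial $\beta$-mixing | Deb and Mukherjee (2024) |
| Exponential Wasserstein contraction | Kloeckner (2020); Riekert (2022); Schilling et al. (2025) |
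| Integrable Wasserstein decay and a smoothing kernel | Pagès and Panloup (2026) |

*Table 1: Existing uniform bounds for Lipschitz functions of dependent data.*

### 1.1 Contributions

1. *The limit of concentrability.* We find the minimax rate for every polynomial speed of convergence, including its dependence on the time scale and its logarithmic factor at the threshold (Theorem 4).
2. *A uniform Hoeffding inequality.* Theorem 3 applies to any speed of convergence and any initial law. It requires no regularity of $P$ or $\pi$.
3. *Optimal learning bounds.* The same rates give the worst-case excess risk for Lipschitz losses, and ERM attains them (Theorem 8).

### 1.2 Notations

The state space is $\mathbb X=[0,1]^d$ with the maximum-norm distance $|x-y|$. For a signed measure $\nu$ of total mass zero, put $\|\nu\|=\sup\{\nu(f):\mathrm{Lip}(f)\le1\}$. The Wasserstein-1 distance is $W(\mu,\mu')=\|\mu-\mu'\|\le1$. Since $\mathbb X$ has diameter one, $W$ equals the bounded Lipschitz metric $\mathrm{BL}$ of Chen et al.

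The chain is $(X_t)_{t\ge0}$, and $\hat\pi_n=n^{-1}\sum_{t=1}^n\delta_{X_t}$. We write $u_Q$ for the uniform law on a cube $Q$ and $|Q|$ for its volume. Set $\beta=d/(d+1)$ and $D=\max\{d,2\}$, and define the decreasing function

$$\rho(x)=x^{-1/D}\quad(d\ne2),\qquad \rho(x)=\sqrt{\log(1+x)/x}\quad(d=2).$$

Constants $c,C>0$ depend only on $d$ and, where it appears, on the exponent $a$. The symbol $\asymp$ denotes equality up to such constants.

## 2. Overview of the Lipschitz IPM

### 2.1 Independent Samples

The function $\rho$ is the classical rate for independent points.

**Proposition 1** (Dudley, 1969; Ajtai, Komlós and Tusnády, 1984). *There are $0<c_1\le C_1$, depending only on $d$, such that for $A\ge1$ independent uniform points $V_i$ in a cube $Q$ of side $r$,*

$$c_1r\rho(A)\le\mathbb E\,W\Big(A^{-1}\sum_i\delta_{V_i},u_Q\Big)\le C_1r\rho(A).$$

### 2.2 Wavelet Expansion

We use a compactly supported $C^2$ orthonormal wavelet basis of $L^2(\mathbb R^d)$ (see Meyer, 1992, Chapters 2–3). An index $\lambda$ of level $j\ge0$ has a dyadic cube $Q_\lambda$ of side $2^{-j}$ with corner $x_\lambda$, and its basis function is $2^{jd/2}\psi_\lambda$. The scaling functions are included in level $0$. All other $\psi_\lambda$ have integral zero.

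Each $\psi_\lambda$ is bounded by $C$, is $C2^j$-Lipschitz, and is supported in the ball $O_\lambda=B(x_\lambda,C2^{-j})$. These balls have bounded overlap within each level. Moreover,

$$\sum_\lambda 2^{j(d+2)}\langle g,\psi_\lambda\rangle^2\le C\int(g^2+|\nabla g|^2). \tag{2}$$

Let $\Lambda_j$ be the set of indices of level $j$ for which $O_\lambda$ meets $\mathbb X$. We need the following standard consequence.

**Proposition 2.** *A 1-Lipschitz $f$ with $f(0)=0$ has an expansion $f=\sum_{j\ge0}f_j$ on $\mathbb X$, with $f_j=2^{-j}\sum_{\lambda\in\Lambda_j}c_\lambda\psi_\lambda$, such that*

$$\sum_{Q_\lambda\subseteq Q}c_\lambda^2|Q_\lambda|\le C|Q| \tag{3}$$

*for every dyadic cube $Q$ of side at most one. In particular, $|c_\lambda|\le C$ and $\|f_j\|_\infty\le C2^{-j}$.*

**Proof.** Extend $f$ to a compactly supported 1-Lipschitz function bounded by one, and put $c_\lambda=2^{j(d+1)}\langle f,\psi_\lambda\rangle$. The scaling coefficients are bounded. For the others, fix $x_Q\in Q$ and apply (2) to $(f-f(x_Q))\chi$. Here $\chi$ is a cutoff at the scale of $Q$ that equals one on every $O_\lambda$ with $Q_\lambda\subseteq Q$. ∎

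## 3. Main Results

### 3.1 A Uniform Hoeffding Inequality

To allow the series (1) to diverge, define the **truncated concentrability constant**

$$\Gamma(k)=\sup_{x\in\mathbb X}\sum_{t=1}^kW\big(P^t(x,\cdot),\pi\big).$$

Let $\mathcal D_n$ be the set of powers of two in $[1,2n)$.

**Theorem 3.** *Let $P$ have invariant law $\pi$. Let $\gamma_k\in(0,1]$ satisfy $\gamma_1=1$ and $\gamma_k\ge\Gamma(k)/k$. Put*

$$B_n=\gamma_n+C\sum_{k\in\mathcal D_n}\gamma_k\,\rho\big(1+\gamma_k^\beta n/k\big),\qquad H_n=\sum_{k\in\mathcal D_n}\gamma_k\sqrt k .$$

*For every initial law and every $\epsilon>0$,*

$$\mathbb E\,W(\hat\pi_n,\pi)\le B_n,\qquad \mathbb P\big(W(\hat\pi_n,\pi)>B_n+\epsilon\big)\le\exp\Big(-\frac{n\epsilon^2}{16H_n^2}\Big).$$

**Proof.** See Appendix A.1. ∎

### 3.2 The Exact Threshold

For $a\in(0,1]$ and $T\ge1$, let $\mathcal C(a,T)$ be the class of kernels on $\mathbb X$ having an invariant law for which

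$$\Gamma(k)\le T^ak^{1-a}\quad\text{for all }k\ge1.$$

The case $a=1$ is condition (1) with $\Gamma_{\mathrm{BL}}\le T$. For $a<1$, any kernel with $\sup_xW(P^t(x,\cdot),\pi)=O(t^{-a})$ belongs to some $\mathcal C(a,T)$. Define

$$a_d=\frac1{D-\beta}=\begin{cases}2/3,&d=1,\\(d+1)/d^2,&d\ge2,\end{cases}\qquad 
\mathcal R(N)=\begin{cases}\rho(N),&a>a_d,\\ \rho(N)(\log N)^{1-1/D},&a=a_d,\\ N^{-1/(1/a+\beta)},&a<a_d.\end{cases}$$

**Theorem 4.** *Let $d\ge1$, $a\in(0,1]$, $T\ge1$ and $N=n/T\ge2$.*

*(i) For every $P\in\mathcal C(a,T)$ and every initial law, $\mathbb E\,W(\hat\pi_n,\pi)\le C\mathcal R(N)$.*

*(ii) For every estimator $\tilde\pi=\tilde\pi(X_0,\dots,X_n)$ there is a reversible, uniformly ergodic $P\in\mathcal C(a,T)$ whose stationary chain satisfies $\mathbb E\,W(\tilde\pi,\pi)\ge c\,\mathcal R(N)$.*

**Proof.** See Appendices A.2 and A.3. ∎

**Corollary 5.** *If $a>\max\{a_d,1/2\}$, $P\in\mathcal C(a,T)$ and $n\ge2T$, then*

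$$\mathbb P\Big(\sup_{\mathrm{Lip}(f)\le1}|\hat\pi_n(f)-\pi(f)|>C\rho(n/T)+\epsilon\Big)\le e^{-cn\epsilon^2/T}.$$

*In particular, this holds under (1) with $T=\max\{1,\Gamma_{\mathrm{BL}}\}$.*

**Proof.** Take $\gamma_k=\min\{1,(T/k)^a\}$ in Theorem 3. Then $H_n\le C\sqrt T$, and Appendix A.2 shows that $B_n\le C\rho(n/T)$. ∎

**Remark 6.** The thresholds for $d=1,2,3,4$ are $2/3$, $3/4$, $4/9$ and $5/16$. The plane is thus the most demanding case. Summability can be weakened by a power of $t$ in every dimension.

**Remark 7.** Part (ii) is a finite-sample minimax statement, so its kernel may depend on $n$. That kernel also satisfies the termwise bound $\sup_xW(P^t(x,\cdot),\pi)\le(T/t)^a$. It is Borel measurable, and we do not claim that it is continuous.

## 4. Comparison to Existing Results

### 4.1 Mixing Chains

Deb and Mukherjee (2024) showed that a rich function class can tolerate long-range dependence. For Lipschitz functions and $d\ge3$, their bounds give the rate $n^{-1/d}$ when the $\beta$-mixing coefficients are $O(t^{-a})$ with $a>1/(d-1)$. This is the closest precedent for the transition in Theorem 4. Their hypothesis concerns total variation and is not comparable with ours. For example, $\mathcal C(1,T)$ contains chains whose transition laws are all singular to $\pi$.

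### 4.2 Chains Converging in a Weak Metric

Suppose that $W(P^t(x,\cdot),P^t(y,\cdot))\le K\alpha^t|x-y|$ with $\alpha<1$. Kloeckner (2020) obtained the rate $n^{-1/d}(\log n)^{d-2+1/d}$ for $d\ge3$, and Riekert (2022) extended his method to unbounded spaces. On the cube such chains satisfy (1), so Corollary 5 covers them without a logarithmic loss.

Schilling et al. (2025) treat continuous time and general transport exponents under exponential contraction. Pagès and Panloup (2026) allow integrable Wasserstein decay, with a smoothing assumption that converts it to total variation decay. Kachaiev et al. (2026) study the kernel IPM under geometric convergence and a spectral gap. These Wasserstein and kernel criteria do not cover nonsummable decay.

### 4.3 A Single Function

The exponent in the inequality of Chen et al. has order $n\epsilon^2/(1+\Gamma_{\mathrm{BL}})^2$. For one function of a stationary chain, linear dependence on $\Gamma_{\mathrm{BL}}$ follows from Rio (2017, Theorem 2.4). Likewise, the sufficiency of $a>1/2$ follows from Peligrad, Utev and Wu (2007). What Corollary 5 adds is uniformity.

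Theorem 4 shows that uniformity can require strictly faster convergence. For $d=1$ and $1/2<a<2/3$, each Lipschitz mean has a Hoeffding bound at scale $n^{-1/2}$. Yet the best worst-case rate for estimating them all is $n^{-2a/(2+a)}$.

## 5. Application to Empirical Risk Minimization

Let $g(x;\theta)$ be a loss that is 1-Lipschitz in $x$. The excess risk of $\theta$ is $\pi(g(\cdot;\theta))-\inf_{\theta'}\pi(g(\cdot;\theta'))$. Let $\Theta$ be the compact set of 1-Lipschitz functions on $\mathbb X$ with Lebesgue integral zero.

**Theorem 8.** *In the setting of Theorem 4:*

*(i) For every such loss and every $P\in\mathcal C(a,T)$, an empirical risk minimizer has expected excess risk at most $C\mathcal R(N)$.*

*(ii) For the loss $g(x;\theta)=\theta(x)$, $\theta\in\Theta$, every learning algorithm has expected excess risk at least $c\,\mathcal R(N)$ on some stationary, reversible, uniformly ergodic chain in $\mathcal C(a,T)$.*

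**Proof.** A minimizer of $\theta\mapsto\mu(g(\cdot;\theta))$ has excess risk at most $2W(\mu,\pi)$. Hence (i) follows from Theorem 4(i). Part (ii) is proved in Appendix A.3. ∎

Section 5.1 of Chen et al. states an excess risk bound of order $n^{-1/2}$ with no complexity term. Its proof applies a fixed-function inequality to the data-dependent minimizer. It assumes strong convexity, but the modulus does not enter the bound. Adding an arbitrarily small multiple of $\|\theta\|_{L^2}^2$ to the loss in (ii) shows that the bound cannot hold as stated for $d\ge3$. Theorem 8 gives its sharp replacement for Lipschitz losses.

## 6. Conclusion

For the Lipschitz generator on the cube, concentrability can be relaxed to any polynomial decay exponent above $a_d$ without loss in the rate. At or below $a_d$, no procedure avoids a loss. We leave three questions open.

- What is the threshold for generators of higher smoothness?
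- Does it change if $P$ must be nonexpansive in $W$?
- Can the supremum over initial states be replaced by a drift condition?

## Appendix A. Proofs of Section 3

For $\gamma\in(0,1]$, let $K(\gamma)$ be the set of differences $\mu-\mu'$ of probability measures that both lie within distance $\gamma$ of $\pi$. It is convex and compact, with diameter at most $4\gamma$.

The first lemma is a dyadic martingale decomposition of the kind used by Peligrad, Utev and Wu (2007). Let $\bar n=\max\mathcal D_n$, so that $n\le\bar n<2n$. A *block* of length $k\in\mathcal D_n$ is a set $I=\{ik+1,\dots,(i+1)k\}\subseteq\{1,\dots,\bar n\}$. Write $I^+$ for its right half, and put

$$\mathbb E_I=\mathbb E[\,\cdot\mid X_0,\dots,X_{ik}],\qquad S_I=\sum_{t\in I,\ t\le n}(\delta_{X_t}-\pi).$$

Define

$$\Delta_I=S_I-\mathbb E_IS_I\quad(k=1),\qquad \Delta_I=\frac{\mathbb E_{I^+}S_{I^+}-\mathbb E_IS_{I^+}}k\quad(k\ge2). \tag{4}$$

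Let $M_k$ be the average of $\Delta_I$ over the $A_k=\bar n/k$ blocks of length $k$.

**Lemma 9.** *With $\gamma_k$ as in Theorem 3, the $\Delta_I$ of length $k$ form a martingale difference sequence in $K(\gamma_k)$, and*

$$W(\hat\pi_n,\pi)\le\gamma_n+\frac{\bar n}n\Big\|\sum_{k\in\mathcal D_n}M_k\Big\|.$$

**Proof.** For $k\ge2$, the measure $\mu=\pi+k^{-1}\mathbb E_{I^+}S_{I^+}$ is a convex combination of $\pi$ and transition laws, and $W(\mu,\pi)\le\Gamma(k)/k$. Hence $\Delta_I=\mu-\mathbb E_I\mu\in K(\gamma_k)$. For $k=1$, take $\mu=\pi+S_I$. In both cases $\Delta_I$ is determined by the end of $I$, and $\mathbb E_I\Delta_I=0$.

If $I^-$ is the left half of $I$, then $k\Delta_I=\mathbb E_{I^-}S_{I^-}+\mathbb E_{I^+}S_{I^+}-\mathbb E_IS_I$. Summing over all blocks gives

$$\bar n\sum_kM_k=n(\hat\pi_n-\pi)-\mathbb E[n(\hat\pi_n-\pi)\mid X_0].$$

The last term has norm at most $\Gamma(n)$. ∎

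To handle singular $\pi$, we weight the wavelet coefficients by a power of its maximal function. Such weights are classical (Coifman and Rochberg, 1980), and Lemma 10 is a form of Carleson's embedding argument. For $\lambda\in\Lambda_j$, put

$$\omega_\lambda=\max\Big\{1,\sup_{r\ge2^{-j}}r^{-d}\pi(B(x_\lambda,r))\Big\},\qquad \eta=\frac{d+1/2}{d+1}<1.$$

Below, $s=2$ if $d=1$, and $s\in\{2,d+\frac12\}$ if $d\ge2$. We write $q=s/(s-1)$ and

$$\|\nu\|_{j,s}=2^{-j(1-d/s)}\Big(\sum_{\lambda\in\Lambda_j}\big|\omega_\lambda^{-\eta/s}\nu(\psi_\lambda)\big|^q\Big)^{1/q}.$$

**Lemma 10.** *For $f$ as in Proposition 2 and any signed measures $\nu_j$,*

$$\sum_j|\nu_j(f_j)|\le C\Big(\sum_j\|\nu_j\|_{j,s}^q\Big)^{1/q}.$$

**Proof.** Let $t\ge1$. On every $Q_\lambda$ with $\omega_\lambda>t$, the Hardy–Littlewood maximal function of $\pi$ exceeds $ct$. By the weak $(1,1)$ inequality, the union of these cubes has volume at most $C/t$. Applying (3) to the maximal cubes among them gives

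$$\sum_{\omega_\lambda>t}c_\lambda^2|Q_\lambda|\le C/t.$$

Also $\sum_\lambda c_\lambda^2|Q_\lambda|\le C$. Integrate against $\eta t^{\eta-1}dt$ and use $|c_\lambda|\le C$ to obtain $\sum_\lambda|c_\lambda|^s|Q_\lambda|\omega_\lambda^\eta\le C$. Hölder's inequality with exponents $s$ and $q$ finishes the proof. ∎

The next lemma is the source of the exponent $d/(d+1)$.

**Lemma 11.** *Suppose that $W(\mu,\pi)\le\gamma$. For each $j$ there are $\tau_\lambda\ge0$ with $\sum_{\lambda\in\Lambda_j}\tau_\lambda\le C\gamma$ such that, for $\varphi=\psi_\lambda$ and for $\varphi=|\psi_\lambda|$,*

$$|(\mu-\pi)(\varphi)|\le C\min\big\{2^j\tau_\lambda,\ \omega_\lambda^{1/(d+1)}\tau_\lambda^\beta\big\}.$$

**Proof.** Let $(U,V)$ be an optimal coupling of $\mu$ and $\pi$. Let $E_\lambda$ be the event that $U$ or $V$ lies in $O_\lambda$, and put $\tau_\lambda=\mathbb E[|U-V|\mathbf 1_{E_\lambda}]$. Bounded overlap gives the bound on $\sum\tau_\lambda$. The Lipschitz constant of $\varphi$ gives the first estimate.

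Let $r\ge2^{-j}$. On $E_\lambda$, either $|U-V|>r$ or $V\in B(x_\lambda,Cr)$. Therefore

$$|(\mu-\pi)(\varphi)|\le C\,\mathbb P(E_\lambda)\le C(\tau_\lambda/r+\omega_\lambda r^d).$$

For $r<2^{-j}$, the inequality between the outer terms follows from the first estimate. If $\tau_\lambda>0$, choose $r=(\tau_\lambda/\omega_\lambda)^{1/(d+1)}$. ∎

**Lemma 12.** *Let $M$ be the average of $A$ martingale differences with values in $K(\gamma)$. Put $r=\gamma^{1/(d+1)}$ and $m=r^d=\gamma^\beta$. For $d\ge2$,*

$$(\mathbb E\|M\|_{j,s}^q)^{1/q}\le C\,mA^{-1/d}\,(2^{jd}/A)^{1/s-1/d}\min\{1,2^jr\}. \tag{5}$$

*For $d=1$,*

$$(\mathbb E\|M\|_{j,2}^2)^{1/2}\le C\gamma^{3/4}A^{-1/2}\min\{(2^jr)^{1/2},(2^jr)^{-1/4}\}. \tag{6}$$

*In every dimension,*

$$\mathbb E\|M\|\le C\gamma\,\rho(1+Am). \tag{7}$$

**Proof.** Suppose that $W(\mu,\pi)\le\gamma$, and let $v_\lambda=\omega_\lambda^{-\eta/s}(\mu-\pi)(\psi_\lambda)$ for $\lambda\in\Lambda_j$. The first estimate of Lemma 11 gives $\|v\|_{\ell^q}\le C2^j\gamma$.

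For $d\ge2$ we have $\eta/s\ge1/(d+1)$ and $q\beta\ge1$. The second estimate then gives $\|v\|_{\ell^q}\le Cm$.

For $d=1$ we have $\eta=3/4$. Combining the two estimates gives

$$v_\lambda^2\le C\omega_\lambda^{-3/4}(2^j\tau_\lambda)^{1/2}(\omega_\lambda\tau_\lambda)^{3/4},$$

so $\|v\|_{\ell^2}\le C2^{j/4}\gamma^{5/8}$.

These bounds extend to $K(\gamma)$ by the triangle inequality. Real martingale differences satisfy $\mathbb E|\sum_i y_i|^q\le2\sum_i\mathbb E|y_i|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965). Applying this in each coordinate shows that averaging gains a factor $CA^{-1/s}$. This proves (5) and (6).

If $Am\le1$, then (7) follows from $\|M\|\le2\gamma$. Assume $Am>1$. For $d=1$, Lemma 10 and (6) give $\mathbb E\|M\|\le C\gamma^{3/4}A^{-1/2}=C\gamma(Am)^{-1/2}$.

For $d\ge2$, apply Lemma 10 with $s=2$ to the levels with $2^{jd}\le A$, and with $s=d+\frac12$ to the other levels. By (5), each part is bounded by a geometric series and contributes at most $CmA^{-1/d}=C\gamma(Am)^{-1/d}$, with one exception. When $d=2$, the first part has at most $C\log(1+Am)$ equal terms, coming from $r^{-1}\le2^j\le\sqrt A$. They contribute the extra factor $\sqrt{\log(1+Am)}$ contained in $\rho$. ∎

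### A.1 Proof of Theorem 3

The bound on the mean follows from Lemma 9 and (7). For the tail we use a value function, as in the analysis of online learning (Rakhlin, Shamir and Sridharan, 2012).

Fix $k$, and write $\gamma=\gamma_k$ and $A=A_k$. Define

$$V_0(\nu)=\|\nu\|,\qquad V_{i+1}(\nu)=\sup_\Delta\mathbb E\,V_i(\nu+\Delta),$$

where $\Delta$ ranges over centered random elements of $K(\gamma)$ taking finitely many values. Each $V_i$ is 1-Lipschitz. Choosing nearly optimal increments successively and using (7) gives $V_A(0)\le CA\gamma\rho(1+A\gamma^\beta)$.

The inequality $\mathbb EV_i(\nu+\Delta)\le V_{i+1}(\nu)$ extends to every centered $\Delta$ in $K(\gamma)$. To see this, partition the compact convex set $K(\gamma)$ into finitely many pieces of small diameter, and replace $\Delta$ by its conditional mean given its piece.

Let $\Delta_1,\dots,\Delta_A$ be the increments that define $M_k$. Then $Y_i=V_{A-i}(\Delta_1+\dots+\Delta_i)$ is a supermartingale with $Y_0=V_A(0)$ and $Y_A=A\|M_k\|$. Given the past, $Y_i$ lies in an interval of length $4\gamma$. Apply Hoeffding's lemma to the martingale part of $Y$. This gives

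$$\frac{\bar n}n\|M_k\|\le C\gamma_k\rho(1+\gamma_k^\beta n/k)+\zeta_k,\qquad \mathbb Ee^{z\zeta_k}\le e^{z^2\sigma_k^2/2},$$

where $\sigma_k=2\gamma_k\bar n/(n\sqrt{A_k})\le\gamma_k\sqrt{8k/n}$.

Let $\sigma=\sum_k\sigma_k\le H_n\sqrt{8/n}$. Hölder's inequality with exponents $\sigma/\sigma_k$ gives $\mathbb E\exp(z\sum_k\zeta_k)\le e^{z^2\sigma^2/2}$. Lemma 9 and Chernoff's bound complete the proof. ∎

### A.2 Proof of Theorem 4(i)

Take $\gamma_k=\min\{1,(T/k)^a\}$, and write $u=k/T$ and $b=1+a\beta$. Then $a>a_d$ is equivalent to $a>b/D$.

The terms of $B_n$ with $u\le1$ are $\rho(1+N/u)$, and they sum to at most $C\rho(N)\le C\mathcal R(N)$. Also $\gamma_n=N^{-a}\le C\mathcal R(N)$. The remaining terms are $u^{-a}\rho(1+Nu^{-b})$.

If $a>a_d$, these are at most $Cu^{b/D-a}\rho(N)$, so $B_n\le C\rho(N)$.

If $a<a_d$, write them as $N^{-a/b}x^{a/b}\rho(1+x)$ with $x=Nu^{-b}$. The values of $x$ form a geometric progression, and $0<a/b<1/D$. Hence $B_n\le CN^{-a/b}=C\mathcal R(N)$.

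Now let $a=a_d$ and $L=\log N$. Summing (7) over $k$ would lose a power of $L$, so we estimate the scales together. From here on, $k$ ranges over the at most $CL$ elements of $\mathcal D_n$ that exceed $T$. By Lemma 9 and the bounds above, it suffices to show that

$$\mathbb E\Big\|\sum_kM_k\Big\|\le C\rho(N)L^{1-1/D}. \tag{8}$$

Put $r_k=\gamma_k^{1/(d+1)}$ and $m_k=r_k^d$. If a nonnegative array $(h_{jk})$ has bounded row and column sums, then

$$\sum_j\Big(\sum_kh_{jk}\Big)^q\le C\sum_{j,k}h_{jk}\le CL. \tag{9}$$

**Case $d=1$.** Here $\gamma_k^{3/4}A_k^{-1/2}\le N^{-1/2}$. Since $r_k$ is a geometric progression, the minima in (6) form an array with bounded row and column sums. Lemma 10, Minkowski's inequality and (9) give the bound $C\sqrt{L/N}$, which is (8).

**Case $d\ge3$.** Here $m_kA_k^{-1/d}\le N^{-1/d}$. Put $x_{jk}=2^{jd}/(LA_k)$, and split $\sum_{j,k}M_k(f_j)$ into two parts. Use $s=2$ for the pairs with $x_{jk}\le1$, and $s=d+\frac12$ for the others.

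On each part, the array $h_{jk}=x_{jk}^{1/s-1/d}$ has bounded row and column sums. The right side of (5) is at most $CN^{-1/d}L^{1/s-1/d}h_{jk}$. By Lemma 10, Minkowski's inequality and (9), each part contributes at most

$$CN^{-1/d}L^{1/s-1/d+1/q}=CN^{-1/d}L^{1-1/d}.$$

**Case $d=2$.** Here $m_k=\sqrt{T/k}$, and the target is $CL/\sqrt N$. Each $M_k$ has total variation at most $2$, so the levels with $2^j>\sqrt N$ contribute at most $CL/\sqrt N$. At most $CL$ levels remain. By Lemma 10, it suffices to prove for each $j$ that

$$\mathbb E\Big\|\sum_kM_k\Big\|_{j,2}^2\le CL/N. \tag{10}$$

Fix $j$, and write $\bar\nu=(\omega_\lambda^{-5/12}\nu(\psi_\lambda))_{\lambda\in\Lambda_j}$. Then $\|\nu\|_{j,2}=\|\bar\nu\|_{\ell^2}$. By (5),

$$(\mathbb E\|\bar M_k\|_{\ell^2}^2)^{1/2}\le CN^{-1/2}\min\{1,2^jr_k\}.$$

The scales with $2^jr_k<1$ therefore contribute $CN^{-1/2}$ in total. Consider two of the other scales, $k<l$, and put $p=l/k$. Then (10) follows once we show that

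$$|\mathbb E\langle\bar M_k,\bar M_l\rangle|\le CN^{-1}p^{-1/48}. \tag{11}$$

Let $G$ be a block of length $l$, and let $Z=\sum_{I\subset G}\bar\Delta_I$, summed over its $p$ blocks of length $k$. Lemma 11 gives

$$|\Delta_I(\psi_\lambda)|\le C\omega_\lambda^{1/3}m_k,\qquad\|\bar\Delta_I\|_{\ell^2}\le Cm_k,\qquad\|\bar\Delta_G\|_{\ell^{3/2}}\le Cm_l.$$

In particular, $\mathbb E\|Z\|_{\ell^2}^2\le Cpm_k^2$.

Next we bound the fourth moment. Fix $I\subset G$. Let $\mathbb E'$ condition on the chain up to the end of $I$, and let $I'$ run over the later blocks of length $k$ in $G$. Use (4), and then apply Lemma 11 to $l^{-1}\sum_{t\le l}P^t(x,\cdot)$:

$$\mathbb E'\sum_{I'}|\Delta_{I'}(\psi_\lambda)|\le\frac2k\sup_x\sum_{t=1}^lP^t|\psi_\lambda|(x)\le Cp\big(\pi(|\psi_\lambda|)+\omega_\lambda^{1/3}m_l\big)\le Cp\,\omega_\lambda m_l.$$

The last step uses $\pi(O_\lambda)\le C\omega_\lambda4^{-j}$ and $4^{-j}\le m_l$. It follows that

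$$\mathbb E'\sum_{I'}\Delta_{I'}(\psi_\lambda)^2\le Cp\min\{\omega_\lambda^{2/3}m_k^2,\ \omega_\lambda^{4/3}m_km_l\}\le C\omega_\lambda^{5/6}p^{7/8}m_k^2 .$$

Here we took the geometric mean with weights $3/4$ and $1/4$, and used $m_l/m_k=p^{-1/2}$.

Burkholder's square function inequality gives $\mathbb EZ_\lambda^4\le C\,\mathbb E(\sum_I\bar\Delta_{I,\lambda}^2)^2$. Expanding the square and conditioning at the end of the earlier block yields

$$\mathbb E\|Z\|_{\ell^4}^4\le C\,\mathbb E\sum_{\lambda,I}\bar\Delta_{I,\lambda}^2\Big(\bar\Delta_{I,\lambda}^2+\mathbb E'\sum_{I'}\bar\Delta_{I',\lambda}^2\Big)\le Cp^{15/8}m_k^4.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|Z\|_{\ell^3}^3\le Cp^{23/16}m_k^3$. Hölder's inequality now gives

$$|\mathbb E\langle Z,\bar\Delta_G\rangle|\le Cp^{1/2-1/48}m_km_l.$$

Increments of disjoint blocks are orthogonal. Summing over the $A_l$ blocks $G$ thus bounds the left side of (11) by $CA_k^{-1}p^{1/2-1/48}m_km_l$. Since $A_k^{-1}p^{1/2}m_km_l=T/\bar n\le N^{-1}$, this proves (11). ∎

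### A.3 Proof of Theorems 4(ii) and 8(ii)

**Lemma 13.** *For each $\ell$ in a finite set, let $k_\ell\ge1$, and let $\mathcal Q_\ell$ be a family of $J_\ell\ge1$ cubes of side $r_\ell$, called cells. Suppose that the concentric doubles of all the cells lie in $\mathbb X$ and have disjoint interiors. Then there is a random reversible, uniformly ergodic kernel $P$ with*

$$\sup_xW(P^t(x,\cdot),\pi)\le4\sum_\ell r_\ell^{d+1}(1-1/k_\ell)^t\qquad(t\ge1) \tag{12}$$

*and the following property. Every $\Theta$-valued function $\hat\theta$ of the stationary trajectory $X_0,\dots,X_n$ satisfies*

$$\mathbb E\Big[\pi(\hat\theta)-\min_{\theta\in\Theta}\pi(\theta)\Big]\ge c\sum_\ell r_\ell^{d+1}\rho\Big(1+\frac n{k_\ell J_\ell}\Big). \tag{13}$$

**Proof.** Put

$$\kappa=(2C_1/c_1)^2,\qquad A_\ell=\lceil\kappa(1+n/k_\ell)/J_\ell\rceil,\qquad\Sigma=\sum_\ell r_\ell^{d+1}\rho(A_\ell).$$

Since $A_\ell\le2\kappa(1+n/(k_\ell J_\ell))$, it suffices to obtain the lower bound $c\Sigma$.

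*Step 1: the chain.* In each cell of $\mathcal Q_\ell$, draw $A_\ell$ independent uniform points, called *sites*. The sites are the only randomness in the kernel.

Each family has one *marker*, which is a point in one of its cells. At each step, independently with probability $1/k_\ell$, marker $\ell$ jumps to a uniformly chosen site of its family. Then a fresh uniform point $U_t\in\mathbb X$ is drawn. If $U_t$ lies in a cell that contains a marker, let $\xi_t$ be the position of that marker. Otherwise let $\xi_t=U_t$.

The markers together with $\xi_t$ form a Markov chain $Y_t$ on $\mathbb Y=\prod_\ell(\bigcup\mathcal Q_\ell)\times\mathbb X$. The marker chain is reversible, and $\xi_t$ is drawn afresh given the markers, so $Y$ is reversible. In equilibrium, $\xi_t$ has law

$$\pi^\circ=u_{\mathbb X}+\sum_\ell\frac{r_\ell^d}{J_\ell A_\ell}\sum_{Q\in\mathcal Q_\ell}\ \sum_{\text{sites }V\in Q}(\delta_V-u_Q). \tag{14}$$

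*Step 2: transfer to the cube.* Fix $0<h\le\min\{c_1\Sigma/8,\min_\ell r_\ell^{d+1}\}$. Partition $\mathbb X$ into finitely many uncountable Borel sets $E$ of diameter at most $h$. The Borel isomorphism theorem gives an isomorphism from $\{y\in\mathbb Y:\xi(y)\in E\}$ onto $E$. Together these maps form a Borel isomorphism $\Phi:\mathbb Y\to\mathbb X$. It does not depend on the sites, and $|\Phi(y)-\xi(y)|\le h$.

Thus $X_t=\Phi(Y_t)$ is a reversible Markov chain on $\mathbb X$. Its invariant law satisfies $W(\pi,\pi^\circ)\le h$.

*Step 3: convergence.* Couple the chain from any state with a stationary copy, using the same jumps and the same $U_t$. The two copies of marker $\ell$ disagree at time $t$ with probability at most $(1-1/k_\ell)^t$. Once all markers agree, the chains agree. This proves uniform ergodicity.

The two values of $\xi_t$ can differ only if $U_t$ falls in a cell holding a marker whose copies disagree. Family $\ell$ has at most two such cells, and in that event both values lie in the same cell. Hence

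$$\mathbb E|X_t-X_t'|\le\sum_\ell(2r_\ell^{d+1}+2h)(1-1/k_\ell)^t,$$

which gives (12).

*Step 4: the optimal risk.* Choose a 1-Lipschitz function on each cell that vanishes at its center. On a cell of side $r$ it is bounded by $r/2$, and cells of sides $r$ and $r'$ are at least $(r+r')/2$ apart. These functions therefore have a common 1-Lipschitz extension. Consequently, the norms of the cell contributions in (14) add. Proposition 1 gives

$$\mathbb E\min_{\theta\in\Theta}\pi^\circ(\theta)=-\mathbb E\|\pi^\circ-u_{\mathbb X}\|\le-c_1\Sigma.$$

*Step 5: the learner's risk.* We use the standard no-free-lunch argument of averaging over unseen points. Let $\mathcal G$ be generated by all $U_t$, the labels of the sites occupied at times $0,\dots,n$, and the positions of those sites. The trajectory is $\mathcal G$-measurable. Given $\mathcal G$, each unvisited site is still uniform in its cell. So $\bar\pi=\mathbb E[\pi^\circ\mid\mathcal G]$ is obtained from (14) by deleting the terms of the unvisited sites.

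Let $v_Q\le A_\ell$ be the number of visited sites in $Q\in\mathcal Q_\ell$. Then $\mathbb Ev_Q\le(1+n/k_\ell)/J_\ell\le A_\ell/\kappa$. Since $\sqrt x\,\rho(x)$ is nondecreasing,

$$v_Q\rho(v_Q)\le\sqrt{v_QA_\ell}\,\rho(A_\ell),$$

where the left side is read as zero if $v_Q=0$. The labels are independent of the positions. Proposition 1 and Jensen's inequality thus give

$$\mathbb E\|\bar\pi-u_{\mathbb X}\|\le C_1\sum_\ell\frac{r_\ell^{d+1}}{J_\ell A_\ell}\sum_{Q\in\mathcal Q_\ell}\mathbb E[v_Q\rho(v_Q)]\le\frac{C_1\Sigma}{\sqrt\kappa}=\frac{c_1\Sigma}2.$$

Hence $\mathbb E\,\pi^\circ(\hat\theta)=\mathbb E\,\bar\pi(\hat\theta)\ge-c_1\Sigma/2$. By Step 4, the expected excess risk under $\pi^\circ$ is at least $c_1\Sigma/2$. Replacing $\pi^\circ$ by $\pi$ changes it by at most $2h\le c_1\Sigma/4$. ∎

**Proof of Theorem 8(ii).** Let $b=1+a\beta$. For integers $\ell\ge0$, take

$$k_\ell=2^\ell T,\qquad r_\ell^{d+1}=c_02^{-a\ell}.$$

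By (12), $\Gamma(k)\le4c_0\sum_\ell2^{-a\ell}\min\{k,2^\ell T\}$. For a sufficiently small $c_0=c_0(a,d)\le2^{-d-1}$, this is at most $T^ak^{1-a}$ whenever $a<1$ or only one family is used. Each choice below meets one of these conditions, so $P\in\mathcal C(a,T)$. The right side of (12) decreases in $t$, which also gives the termwise bound in Remark 7.

With a single family we can fit $J_\ell\asymp r_\ell^{-d}$ cells. The right side of (13) is then at least

$$c\,2^{-a\ell}\rho(1+N2^{-b\ell}).$$

For $a>a_d$, take $\ell=0$ to obtain $c\rho(N)$. For $a<a_d$, take $2^\ell\asymp N^{1/b}$ to obtain $cN^{-a/b}$.

Finally, let $a=a_d$, so that $a=b/D<1$. For bounded $N$, the choice $\ell=0$ suffices. For large $N$, put $L=\lfloor(\log_2N)/(4b)\rfloor$, and use the families $L<\ell\le2L$. Cut $\mathbb X$ into $L$ slabs of width $1/L$, one for each family. Since $2r_\ell\le1/L$, each slab holds $J_\ell\asymp r_\ell^{-d}/L$ doubled cells. Thus

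$$\frac n{k_\ell J_\ell}\asymp LN2^{-b\ell}\ge\sqrt N .$$

Each of the $L$ terms in (13) is therefore at least

$$c\,2^{-a\ell}\,2^{b\ell/D}L^{-1/D}\rho(N)=cL^{-1/D}\rho(N).$$

Their sum is at least $c\,\mathcal R(N)$. In all three cases, some realization of the sites has expected excess risk at least the average. ∎

**Proof of Theorem 4(ii).** Given $\tilde\pi$, let $\hat\theta$ be a measurable minimizer of $\tilde\pi(\theta)$ over the compact set $\Theta$. Its excess risk is at most $2W(\tilde\pi,\pi)$. Apply Theorem 8(ii). ∎
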